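# The Price of Eigenvectors for Prediction with Signals under the Kullback-Leibler Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line prediction of $d\times d$ density matrices under Kullback-Leibler loss (quantum relative entropy), with bounded signals from $\mathbb R^n$. The competitors are quadratically penalised matrix softmax linear predictors whose logit matrices have eigenvalues at most $b$ apart. For diagonal matrices the regret grows as $\frac{n(d-1)}2\ln T$, and without signals eigenvectors are known to be learnable for free. We show that with signals they cost a factor of order $M=\min(1+b,d)$. The coefficient of $\ln T$ in the minimax regret is always $O(ndM)$, and it is $\Omega(ndM)$ provided $n\ge M^\varepsilon$ for a fixed $\varepsilon>0$. We also find the leading constant in three asymptotic regimes. For $d=2$ eigenvectors remain free for every $b$.

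**Keywords:** On-line learning, competitive prediction, loss bounds, density matrices.

## 1. Introduction

In on-line regression a learner repeatedly reads a signal $x_t$, announces a prediction $\gamma_t$, and is shown an outcome $Y_t$. Nothing is assumed about the source of the data. The learner is judged by its regret, the excess of its cumulative loss over that of the best member of a pool of competitors.

Dzhamtyrova and Kalnishkan (2021) solved this problem for distributions on $d$ points, Kullback-Leibler loss, bounded signals in $\mathbb R^n$, and penalised softmax linear competitors. The regret is $\frac{n(d-1)}2\ln T+O(1)$, which they read as $\frac12\ln T$ for each degree of freedom of the pool.

The same game can be played with density matrices in place of distributions, and there this reading fails. A complex density matrix has $d^2-1$ degrees of freedom and a real one about half as many. Yet Koolen et al. (2011), working with real matrices and no signals, showed that regret $\frac{d-1}2\ln T+O(1)$ is still achievable. In their phrase, eigenvectors are learned for free.

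In the matrix game with signals, a competitor maps the signal linearly to a Hermitian matrix of logits and applies the normalised matrix exponential. In physical terms, it predicts a Gibbs state whose Hamiltonian depends linearly on external controls. The two results above suggest different coefficients of $\ln T$. Counting degrees of freedom gives $n(d^2-1)/2$, while free eigenvectors give $n(d-1)/2$.

We show that these are the two ends of a scale. The position on the scale is set by the largest allowed difference $b$ between two eigenvalues of a logit matrix. Put $M=\min(1+b,d)$. If $n\ge M^\varepsilon$, then up to a factor depending only on $\varepsilon$ the minimax regret grows as

$$nd\,\min(1+b,\,d)\,\ln T\qquad(T\to\infty).$$

The upper bound needs no condition on $n$. In the middle of the scale, when $\ln d\ll b\ll d$ and $n\gg b^2$, the coefficient is asymptotically $ndb/4$.

For example, suppose the competitors' predictions have condition numbers polynomial in $d$. Then the regret is $O(nd\ln d\ln T)$, although the pool has about $nd^2$ parameters. The algorithm achieving this solves one concave maximisation problem per step and does not store past examples.

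The case $d=2$ is exceptional. There the regret is $\frac n2\ln T+O(1)$ even for unrestricted logits. For $d\ge3$, $n\ge7$, and unrestricted logits, the coefficient is strictly larger than in the classical game.

### 1.1. Related Work

Logarithmic regret against linear and generalised linear pools goes back to Vovk (2001), Azoury and Warmuth (2001), and Kakade and Ng (2005). The multiclass case was treated by Foster et al. (2018) and sharpened by Dzhamtyrova and Kalnishkan (2021). The Bayesian analysis in these papers charges for every parameter. It carries over to matrices and gives the coefficient $n(d^2-1)/2$; we record this routine extension as Theorem 3(a). We know of no earlier logarithmic bound for the matrix game with signals that beats the parameter count, and of no lower bound above the classical one.

Jézéquel et al. (2020) and Agarwal et al. (2022) designed fast algorithms for logistic regression from quadratic surrogate losses and a signal-dependent correction of the prediction. Our main algorithm follows their scheme. Their bounds contain a factor linear in the range of the logits. In the classical game the Bayesian mixture avoids this factor. We show that in the matrix game, for $b\le d$ and large enough $n$, no algorithm avoids it. The new ingredient in our upper bound is a potential equal to a difference of two log-determinants. The comparison of a full curvature matrix with a Kronecker product is reminiscent of Gupta et al. (2018).

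We borrow three further tools. The first is the reduction of quantum to classical relative entropy of Nussbaum and Szkoła (2009). The second is the Gaussian mixture representation of the logistic likelihood of Polson et al. (2013). The third is the use of outcomes centred at a running average to prove lower bounds, as done for square loss by Abernethy et al. (2009). The ratio of variance to curvature that emerges from it also appears in the work of Grünwald and de Rooij (2005) on plug-in codes.

Relative entropy is a standard criterion for training Gibbs state models (Kieferová and Wiebe, 2017). On-line learning of quantum states from measurement results (Aaronson et al., 2018; Li and Tseng, 2026) is a different game, in which the loss depends on the prediction through one linear functional.

## 2. Preliminaries

### 2.1. Games and Losses

For complex matrices of equal shape, let $\langle A,B\rangle=\operatorname{tr}A^*B$ and $\|A\|^2=\langle A,A\rangle$. A prime denotes the transpose of a real vector or matrix. Let $\mathbb H_d$ be the real space of Hermitian $d\times d$ matrices, where $d\ge2$.

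Outcomes and predictions are *density matrices*, i.e., elements of $\mathcal D=\{Y\in\mathbb H_d\mid Y\succeq0,\ \operatorname{tr}Y=1\}$. The loss is

$$\lambda(\gamma,Y)=\operatorname{tr}Y(\ln Y-\ln\gamma)\in[0,+\infty].$$

On diagonal matrices this is the usual Kullback-Leibler divergence. The term $\operatorname{tr}Y\ln Y$ cancels when two strategies are compared, so we may work with the *cross-entropy* $-\operatorname{tr}Y\ln\gamma$ instead.

On step $t=1,2,\ldots$ a strategy $\mathcal S$ receives $x_t\in\mathbb R^n$, outputs $\gamma_t\in\mathcal D$ as a function of everything seen so far, and then observes $Y_t\in\mathcal D$. Its cumulative loss is $\mathrm{Loss}_{\mathcal S}(T)=\sum_{t=1}^T\lambda(\gamma_t,Y_t)$.

### 2.2. Competitors

For $\Theta=(\Theta_1,\ldots,\Theta_n)\in\mathbb H_d^n$, put $\Theta(x)=\sum_jx^{(j)}\Theta_j$ and $\|\Theta\|^2=\sum_j\|\Theta_j\|^2$. The competitor $\Theta$ predicts

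$$\xi(\Theta,x)=\frac{e^{\Theta(x)}}{\operatorname{tr}e^{\Theta(x)}},$$

and its cumulative loss is $\mathrm{Loss}_\Theta(T)$. Diagonal $\Theta_j$ give the classical softmax predictors.

The *spread* of a Hermitian matrix is its largest eigenvalue minus its smallest. For $0<b\le\infty$, let $\mathcal P_b$ consist of all $\Theta$ such that $\Theta(x_1),\ldots,\Theta(x_T)$ have spread at most $b$. For $a>0$ the regret is

$$R_{\mathcal S}(T)=\mathrm{Loss}_{\mathcal S}(T)-\inf_{\Theta\in\mathcal P_b}\bigl(\mathrm{Loss}_\Theta(T)+a\|\Theta\|^2\bigr).$$

We will need the curvature of the loss. Let $e^Z/\operatorname{tr}e^Z$ have eigenvalues $p_i$, and write $D\in\mathbb H_d$ in a corresponding orthonormal eigenbasis. The formula for the derivative of a matrix function (Bhatia, 1997, Theorem V.3.3) gives

$$\frac{d^2}{d\tau^2}\ln\operatorname{tr}e^{Z+\tau D}\Big|_{\tau=0}=\operatorname{Var}_{i\sim p}(D_{ii})+\sum_{i\ne j}\ell(p_i,p_j)|D_{ij}|^2.\tag{1}$$

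Here $\ell(p,q)=\frac{p-q}{\ln p-\ln q}=\int_0^1p^\tau q^{1-\tau}d\tau$ is the logarithmic mean. It is homogeneous, increasing in both arguments, and at most $(p+q)/2$.

## 3. Loss Bounds

We start with the lower bound. Call a number $c$ *unavoidable* for $(n,d,b)$ if the following holds for all $a>0$ and $c'<c$. There are a deterministic sequence of signals with $\|x_t\|\le1$, a random process of outcomes, and a constant $C$ such that every strategy satisfies $\mathbf E R_{\mathcal S}(T)\ge c'\ln T-C$ for all $T$.

A limit of unavoidable numbers is unavoidable, and an unavoidable number remains so when $b$ increases.

**Theorem 1** *The following numbers are unavoidable.*

*(a) For all $n$, $d$, and $b$, the number $n(d-1)/2$.*

*(b) For $b<\infty$ and positive integers $q,r$ with $m=q^r\le d-1$ and $s=r(q^2-1)<n$, the number*

$$\frac{(n-s)m^2}{2}\left(\frac{k-1}{1+\eta}+\frac1{1+(k+1)\eta}\right),\tag{2}$$

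*where $k=\lfloor(d-1)/m\rfloor$ and $\eta=(1+1/q)^r\bigl(2rm/b+m^2e^{-b/r}\bigr)$.*

*(c) For $b=\infty$ and $n\ge4$, the number $(n-3)(d-1)^2/2$.*

The proof is in Section 4. The main upper bound is proved in Section 5.

**Theorem 2** *Let $a>0$, $0<b<\infty$, and $\kappa=1+\frac12\bigl(b+\min(b,\ln d)\bigr)$. There is a strategy $\mathcal N_{a,b}$ such that, for all $T$, all outcomes, and all signals with $\|x_t\|\le X$,*

$$R_{\mathcal N_{a,b}}(T)\le\frac\kappa2\Lambda+\frac{X^2}{4a}\min(\Lambda,nd^2),\qquad\text{where}\quad\Lambda=(d-1)\ln\det\Bigl(I+\frac1{2\kappa ad}\sum_{t=1}^Tx_tx_t'\Bigr).$$

*The strategy does not need to know $T$ or $X$.*

For large spreads we use mixtures, which are analysed in Section 6.

**Theorem 3** *Let $a>0$ and $b=\infty$. There are strategies satisfying the following bounds for all $T$, signals, and outcomes.*

*(a) For every $d$, $\;R(T)\le\frac{d^2-1}2\ln\det\bigl(I+\frac1{4a}\sum_{t=1}^Tx_tx_t'\bigr)$.*

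*(b) For $d=2$, $\;R(T)\le\frac12\ln\det\bigl(I+\frac1{4a}\sum_{t=1}^Tx_tx_t'\bigr)$.*

For bounded signals, each log-determinant above is at most $n\ln T+O(1)$.

Part (b) is optimal up to an additive constant. Theorem 1 of Dzhamtyrova and Kalnishkan (2021) gives expected regret at least $\frac{n(d-1)}2\ln T-C$ in the diagonal game with $b=\infty$ and signals of norm 1. Non-diagonal predictions do not help against diagonal outcomes, because $(\ln\gamma)_{ii}\le\ln\gamma_{ii}$.

We now combine the bounds. Let $V_T$ be the infimum over strategies of the supremum of $R_{\mathcal S}(T)$ over all outcomes and all signals with $\|x_t\|\le1$.

**Theorem 4** *Let $c$ be any limit point of $V_T/\ln T$ as $T\to\infty$ with $n,d,a,b$ fixed, and let $M=\min(1+b,d)$. Then $c\le ndM/2$. For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that*

$$c\ge ndM/C_\varepsilon\qquad\text{whenever } n\ge M^\varepsilon.$$

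*Moreover, along any sequence of parameter values:*

1. *$c\sim n(d-1)/2$ if $b\to0$;*
2. *$c\sim ndb/4$ if $b/\ln d\to\infty$, $b/d\to0$, and $n/b^2\to\infty$;*
3. *$c\sim nd^2/2$ if $d\to\infty$, $b/d\to\infty$, and $n\ge d^\varepsilon$ for a fixed $\varepsilon>0$.*

**Proof** Theorems 2 and 3(a) give $c\le\frac{n(d-1)}2\min(\kappa,d+1)$. We have $\kappa\le1+b$ always, and $\kappa\sim b/2$ in regime 2. All the upper bounds follow.

For the general lower bound, take $r=\lceil4/\varepsilon\rceil$. If $M<2$ or $M^{\varepsilon/2}<2r$, then $M$ is bounded in terms of $\varepsilon$ and Theorem 1(a) suffices. Otherwise let $q=\lfloor(M-1)^{1/r}\rfloor$. Then

$$2^{-r-1}M\le m\le\min(b,d-1),\qquad s\le rM^{\varepsilon/2}\le n/2.$$

Apply Theorem 1(b) with $m$ in place of $b$, which gives $\eta\le2^r(2r+r^2)$. The bracket in (2) is at least $k/(2+2\eta)$, and $km\ge(d-1)/2$. Hence (2) is at least $ndM/C_\varepsilon$.

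In regime 1, use Theorem 1(a).

In regime 2, take $r=1$ and choose $m=q$ so that $m/b\to\infty$, $m/d\to0$, and $m^2/n\to0$. Then $k\to\infty$, $km\sim d$, and $m^2e^{-b}\le d^2e^{-b}\to0$. Thus $1+\eta\sim2m/b$, and (2) is asymptotic to $ndb/4$.

In regime 3, we may assume $b$ finite. Fix $r>2/\varepsilon$ and let $q=\lfloor(d-1)^{1/r}\rfloor$. Then $m\sim d$, $k=1$ eventually, $s=o(n)$, and $\eta\to0$. So (2) is asymptotic to $nd^2/2$. ■

**Remark 5** *The additive constants in the lower bounds depend on all parameters except $T$. For finite $b$, we do not determine the order of $c$ when $n$ is smaller than every power of $M$. For $b=\infty$ and $d\ge3$, the exact coefficient remains open between $(n-3)(d-1)^2/2$ and $n(d^2-1)/2$.*

## 4. Proof of the Lower Bound

Outcomes drawn from the eigenvectors of a prediction have variance equal to the first term of (1). The second term is curvature without matching variance, and it lowers the regret. We first make this precise and then construct signals for which the second term is small.

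**Lemma 6** *Let $x_1,\ldots,x_N$ have norm at most 1, and let every $\Theta^0(x_l)$ have spread less than $b$. Fix eigendecompositions $\xi(\Theta^0,x_l)=\sum_ip_{li}u_{li}u_{li}^*$. On a subspace $\mathcal V\subseteq\mathbb H_d^n$ define*

$$\Psi(D)=\sum_l\ln\operatorname{tr}e^{(\Theta^0+D)(x_l)},\qquad\langle D,\Sigma D\rangle=\sum_l\operatorname{Var}_{i\sim p_l}\bigl(u_{li}^*D(x_l)u_{li}\bigr).$$

*If $H=\nabla^2\Psi(0)$ is positive definite, then $\frac12\operatorname{tr}H^{-1}\Sigma$ is unavoidable.*

**Proof** Near $\mu_0=\nabla\Psi(0)$, the map $\nabla\Psi$ has a smooth inverse $D(\mu)$. Put

$$\Psi^*(\mu)=\langle\mu,D(\mu)\rangle-\Psi(D(\mu)),\qquad\rho_l(\mu)=\xi(\Theta^0+D(\mu),x_l).$$

Then $\nabla^2\Psi^*(\mu_0)=H^{-1}$. Fix $\epsilon\in(0,1)$. Choose $\tau>0$ so that for $\|\mu-\mu_0\|\le2\tau$ all matrices $(\Theta^0+D(\mu))(x_l)$ have spread at most $b$, and

$$\nabla^2\Psi^*(\mu)\succeq(1-\epsilon)H^{-1},\qquad\rho_l(\mu)\succeq(1-\epsilon)\rho_l(\mu_0).$$

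The game is played in rounds, each running through $x_1,\ldots,x_N$. Let $\Pi_{jl}$ be independent random projectors, with $\Pi_{jl}=u_{li}u_{li}^*$ with probability $p_{li}$. The outcomes in round $j$ are

$$Y_{jl}=\rho_l(\mu_{j-1})+\chi_j(1-\epsilon)\bigl(\Pi_{jl}-\rho_l(\mu_0)\bigr).$$

Here $\chi_j=1$ if $j>j_0$ and $\|\mu_{j-1}-\mu_0\|\le\tau$, and $\chi_j=0$ otherwise. The running average $\mu_j\in\mathcal V$ is defined by

$$\langle\mu_j,D\rangle=\frac1j\sum_{i\le j}\sum_l\langle Y_{il},D(x_l)\rangle,\qquad D\in\mathcal V.$$

The identity $\nabla\Psi(D(\mu))=\mu$ says that $\sum_l\langle\rho_l(\mu),D(x_l)\rangle=\langle\mu,D\rangle$ for all $D\in\mathcal V$. Therefore

$$\mu_j=\mu_{j-1}+\chi_j(1-\epsilon)\zeta_j/j,$$

where the $\zeta_j$ are i.i.d., bounded, and centred, with covariance $\Sigma$.

Take $j_0$ so large that every increment has norm at most $\tau$ and $\operatorname{tr}\Sigma/j_0\le\epsilon\tau^2$. Then $\|\mu_j-\mu_0\|\le2\tau$ for all $j$, so the outcomes are density matrices. By Chebyshev's inequality, $\Pr(\chi_j=1)\ge1-\epsilon$ for $j>j_0$.

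Write $\psi_j=\mathbf E\Psi^*(\mu_j)$. We have $\psi_j=\psi_{j-1}$ for $j\le j_0$. For $j>j_0$, Taylor's formula gives

$$\psi_j-\psi_{j-1}\ge\frac{(1-\epsilon)^4}{2j^2}\operatorname{tr}H^{-1}\Sigma.$$

Given all earlier outcomes, $Y_{jl}$ has mean $\rho_l(\mu_{j-1})$. Since $\lambda\ge0$, the conditional expected cross-entropy of any prediction is at least that of $\rho_l(\mu_{j-1})$. The learner's expected cross-entropy in round $j$ is thus at least

$$-\psi_{j-1}-\mathbf E\sum_l\langle Y_{jl},\Theta^0(x_l)\rangle.$$

Over $J$ rounds, the competitor $\Theta^0+D(\mu_J)$ has cross-entropy

$$-J\Psi^*(\mu_J)-\sum_{j\le J}\sum_l\langle Y_{jl},\Theta^0(x_l)\rangle.$$

It belongs to $\mathcal P_b$ and its norm is bounded. Hence

$$\mathbf ER_{\mathcal S}(JN)\ge J\psi_J-\sum_{j=1}^J\psi_{j-1}-O(1)=\sum_{j=1}^Jj(\psi_j-\psi_{j-1})-O(1)\ge\frac{(1-\epsilon)^4}2\operatorname{tr}(H^{-1}\Sigma)\ln J-O(1).$$

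In an incomplete last round, the learner's loss is non-negative and this competitor's loss is bounded. The bound therefore extends to all $T$. ■

In the next lemma, $s$ coordinates of the signal steer the top eigenvectors of the logit matrix. Each remaining coordinate carries a separate copy of the learning problem.

**Lemma 7** *Let $m\le d-1$, and let $A$ be a random element of an affine subspace of $\mathbb H_m$ of dimension $s<n$. Suppose the spectrum of $A$ is not random, $0$ is a simple eigenvalue with unit eigenvector $u$, and the other eigenvalues lie in $[-b,-g]$, where $g>0$. Suppose also that, for some $\beta>0$,*

$$\mathbf Euu^*=I/m,\qquad\mathbf E(u^*Du)^2\ge\beta\|D\|^2\quad\text{for all }D\in\mathbb H_m.$$

*Then (2) is unavoidable with $k=\lfloor(d-1)/m\rfloor$ and $\eta=\bigl(\frac2{gm}+e^{-g}\bigr)/\beta$.*

**Proof** Multiply $A$ by a factor slightly below 1, so that its spread is less than $b$. Replace its law by the empirical law of a large sample $A_1,\ldots,A_N$. These steps change the constants in the estimates below by arbitrarily little. As limits of unavoidable numbers are unavoidable, we ignore the changes.

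Let $h_l\in\mathbb R^s$ be the affine coordinates of $A_l$. The signals are $(h_l,e_j)$ for $l\le N$ and $j\le n-s$, where the $e_j$ form the standard basis of $\mathbb R^{n-s}$. Multiply them by a common factor to place them in the unit ball. The last $n-s$ coordinates of a signal have constant non-zero sum, so there is $\Theta^0$ whose value at each signal is the block diagonal matrix

$$\operatorname{diag}(A_l,\ldots,A_l,0).$$

It has $k$ copies of $A_l$ and a zero block of size $d-km\ge1$. The trace of its exponential is the same for all $l$.

Let $\mathcal V$ consist of the tuples whose first $s$ components vanish and whose other components have the form $\operatorname{diag}(D^1,\ldots,D^k,0)$ with $D^i\in\mathbb H_m$. Use eigenbases that respect the blocks. The forms $H$ and $\Sigma$ of Lemma 6 are then direct sums of $n-s$ identical parts. We consider one part. We drop a positive factor common to $H$ and $\Sigma$, so that sums over $l$ become expectations and an eigenvalue $z$ of the logit matrix has weight $e^z$.

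Put $\delta_i=u^*D^iu$ and $\delta_0=0$. Keep in the variance only the $k$ copies of $u$ and one vector from the zero block. This gives

$$\langle D,\Sigma D\rangle\ge\mathbf E\min_{z\in\mathbb R}\sum_{i=0}^k(\delta_i-z)^2=\mathbf E\Bigl[\sum_{i=1}^k\delta_i^2-\frac1{k+1}\Bigl(\sum_{i=1}^k\delta_i\Bigr)^2\Bigr].$$

The form in the square brackets has eigenvalue 1 with multiplicity $k-1$ and eigenvalue $1/(k+1)$ with multiplicity one. Apply to $(D^1,\ldots,D^k)$ the orthogonal change of variables that diagonalises it, and use the hypothesis on $\beta$. We get $\Sigma\succeq\Sigma_0$, where $\Sigma_0$ has eigenvalue $\beta$ with multiplicity $(k-1)m^2$ and eigenvalue $\beta/(k+1)$ with multiplicity $m^2$.

The difference $H-\Sigma$ is the off-diagonal part of (1). Within a block, an entry linking $u$ to another eigenvector has weight at most $\ell(1,e^{-g})\le1/g$. The other off-diagonal entries have weight at most $e^{-g}$. Thus

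$$0\le\langle D,(H-\Sigma)D\rangle\le\sum_{i=1}^k\Bigl(\frac2g\mathbf E\|D^iu\|^2+e^{-g}\|D^i\|^2\Bigr)=\beta\eta\|D\|^2.$$

It follows that $H\succ0$ and

$$\operatorname{tr}H^{-1}\Sigma\ge\operatorname{tr}(\Sigma+\beta\eta I)^{-1}\Sigma\ge\operatorname{tr}(\Sigma_0+\beta\eta I)^{-1}\Sigma_0=m^2\left(\frac{k-1}{1+\eta}+\frac1{1+(k+1)\eta}\right).$$

Sum over the $n-s$ parts and apply Lemma 6. ■

**Proof of Theorem 1**

(a) In Lemma 6 take $\Theta^0=0$, the signals $e_1,\ldots,e_n$, and the space $\mathcal V$ of tuples of traceless diagonal matrices. In the standard basis, $H=\Sigma\succ0$ and $\dim\mathcal V=n(d-1)$.

(b) Identify $\mathbb C^m$ with $(\mathbb C^q)^{\otimes r}$. Let $v_1,\ldots,v_r$ be independent uniform unit vectors in $\mathbb C^q$, and put

$$A=-\frac br\sum_{j=1}^r(I-v_jv_j^*)^{(j)},$$

where the superscript indicates the tensor factor on which the matrix acts. Then $u=v_1\otimes\cdots\otimes v_r$, $g=b/r$, $s=r(q^2-1)$, and $\mathbf Euu^*=I/m$. For one factor,

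$$\mathbf E(v^*Dv)^2=\frac{\|D\|^2+(\operatorname{tr}D)^2}{q(q+1)}\ge\frac{\|D\|^2}{q(q+1)}.$$

The form $\mathbf E(u^*Du)^2$ is the $r$th tensor power of this form. Lemma 7 therefore applies with $\beta=(q(q+1))^{-r}$, which gives the stated $\eta$.

(c) For $d=2$ the claim follows from (a), so let $m=d-1\ge2$. Identify $\mathbb C^m$ with the symmetric subspace of $(\mathbb C^2)^{\otimes(m-1)}$. Let $v$ be a uniform unit vector in $\mathbb C^2$, and let $A$ be the restriction of $-g\sum_j(I-vv^*)^{(j)}$ to this subspace. Its eigenvalues are $0,-g,\ldots,-(m-1)g$. We have $s=3$, and $u=v^{\otimes(m-1)}$ is a spin coherent state. Schur's lemma gives $\mathbf Euu^*=I/m$.

The function $u^*Du$ is a homogeneous polynomial in $v$ and $\bar v$. Its coefficients are non-zero multiples of the entries of $D$ in the standard basis of the symmetric subspace. It therefore vanishes on the sphere only if $D=0$. So the hypothesis of Lemma 7 holds with some $\beta>0$ independent of $g$. Let $g\to\infty$. Then $\eta\to0$, and since $k=1$, (2) tends to $(n-3)(d-1)^2/2$. ■

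## 5. Loss Bounds and a Newton-Type Algorithm

We first bound the loss of a competitor from below by a quadratic function. For a density matrix $\gamma$ and any complex $d\times d$ matrix $A$, define the variance

$$\mathrm V_\gamma(A)=\operatorname{tr}(A\gamma A^*)-|\operatorname{tr}A\gamma|^2.$$

It lies between $0$ and $\|A\|^2$, and it does not change when a multiple of $I$ is added to $A$. For $\gamma\succ0$, let $W(\gamma)$ be obtained from $\ln\gamma$ by replacing every eigenvalue above $h=\min(0,b-\ln d)$ with $h$.

**Lemma 8** *Let $\gamma\in\mathcal D$ be positive definite, let $Z\in\mathbb H_d$ have spread at most $b$, and let $\sigma=e^Z/\operatorname{tr}e^Z$. Then*

$$\operatorname{tr}\gamma(\ln\gamma-\ln\sigma)\ge\frac1{2\kappa}\mathrm V_\gamma\bigl(Z-W(\gamma)\bigr).$$

The proof is in Appendix A. Since $\operatorname{tr}(Y-\gamma)=0$, we have

$$\lambda(\gamma,Y)-\lambda(\sigma,Y)=\langle Y-\gamma,Z-\ln\gamma\rangle-\operatorname{tr}\gamma(\ln\gamma-\ln\sigma).$$

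So any strategy with positive definite predictions satisfies $R(T)\le\max_{\Theta\in\mathbb H_d^n}F_T(\Theta)$, where

$$F_T(\Theta)=\sum_{t=1}^T\Bigl[\langle Y_t-\gamma_t,\Theta(x_t)-\ln\gamma_t\rangle-\frac1{2\kappa}\mathrm V_{\gamma_t}\bigl(\Theta(x_t)-W(\gamma_t)\bigr)\Bigr]-a\|\Theta\|^2.$$

The function $F_t$ is a strictly concave quadratic. Let $\widehat\Theta_t$ be its maximiser.

To describe the curvature of $F_t$, write $\Theta$ as the $d\times nd$ matrix $(\Theta_1\ \cdots\ \Theta_n)$. This embeds $\mathbb H_d^n$ in the space $\mathbb M$ of all complex $d\times nd$ matrices. With $E_t=x_t\otimes I_d$, we have $\Theta(x_t)=\Theta E_t$.

Define a positive semi-definite operator $C_t$ on $\mathbb M$ and an $nd\times nd$ matrix $P_t$ by

$$\langle\Theta,C_t\Theta\rangle=\mathrm V_{\gamma_t}(\Theta E_t),\qquad P_t=E_t\gamma_tE_t'=x_tx_t'\otimes\gamma_t.$$

Put $\alpha=2\kappa a$ and

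$$G_t=\alpha I+\sum_{i\le t}C_i,\qquad Q_t=\alpha I+\sum_{i\le t}P_i.$$

Then for $D\in\mathbb H_d^n$,

$$F_t(\widehat\Theta_t+D)=\max F_t-\frac1{2\kappa}\langle D,G_tD\rangle.\tag{3}$$

For an $nd\times nd$ matrix $Q$, let $\widetilde Q$ be the operator $\Theta\mapsto\Theta Q$ on $\mathbb M$. Its eigenvalues are those of $Q$, each repeated $d$ times. (Eigenvalues, traces, and determinants of operators on $\mathbb M$ are taken over $\mathbb C$.) By the definition of the variance,

$$\langle\Theta,(\widetilde P_t-C_t)\Theta\rangle=|\langle\gamma_tE_t',\Theta\rangle|^2.\tag{4}$$

Thus $\widetilde P_t-C_t$ is positive semi-definite of rank at most one. In particular, $G_t\preceq\widetilde Q_t$.

We can now define the strategy $\mathcal N_{a,b}$. On step $t$ it reads $x_t$ and does the following.

1. It forms the matrix $K_t=E_t'Q_{t-1}^{-1}E_t$ and the positive semi-definite operator $L_t$ on complex $d\times d$ matrices given by
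$$\langle A,L_tA\rangle=\langle AE_t',G_{t-1}^{-1}(AE_t')\rangle.$$
2. It forms the matrix $B_t\in\mathbb H_d$ given by
$$u^*B_tu=\sum_{i=1}^d\langle e_iu^*,L_t(e_iu^*)\rangle-(d-1)\,u^*K_tu,\qquad u\in\mathbb C^d.$$
3. It outputs the maximiser $\gamma_t$ over $\mathcal D$ of the strictly concave function
$$-\operatorname{tr}\gamma\ln\gamma+\Bigl\langle\gamma,\widehat\Theta_{t-1}(x_t)+\frac\kappa2B_t\Bigr\rangle-\frac\kappa2\langle\gamma,L_t\gamma\rangle.$$

At a singular $\gamma$, the entropy has infinite slope in the direction of $I/d$. Hence $\gamma_t\succ0$, and the derivative at $\gamma_t$ vanishes in all traceless directions:

$$\operatorname{Re}\Bigl\langle Y-\gamma_t,\ \widehat\Theta_{t-1}(x_t)-\ln\gamma_t+\frac\kappa2B_t-\kappa L_t\gamma_t\Bigr\rangle=0\qquad\text{for all }Y\in\mathcal D.\tag{5}$$

The usual Newton analysis would charge $\operatorname{tr}G_{t-1}^{-1}C_t$ on step $t$, and these charges can add up to $n(d^2-1)\ln T$. The next lemma subtracts most of the charge. The reason is that a pure outcome $uu^*$ occupies only one of the $d$ dimensions of the space $\{vu^*\mid v\in\mathbb C^d\}$.

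**Lemma 9** *For every outcome $Y_t$ we have $\max F_t-\max F_{t-1}\le\frac\kappa2\delta_t$, where*

$$\delta_t=\operatorname{tr}G_{t-1}^{-1}C_t-(d-1)\operatorname{tr}Q_{t-1}^{-1}P_t.$$

**Proof** Since $G_{t-1}^{-1}\succeq\widetilde Q_{t-1}^{-1}$, we have $\langle A,L_tA\rangle\ge\operatorname{tr}AK_tA^*$ for every $A$.

Let $u$ be a unit vector. The sum in the definition of $B_t$ is the trace of the compression of $L_t$ to $\{vu^*\mid v\in\mathbb C^d\}$. We may therefore replace the $e_i$ by an orthonormal basis whose first vector is $u$. Each of the other $d-1$ terms is then at least $u^*K_tu$, so $\langle uu^*,L_t(uu^*)\rangle\le u^*B_tu$. By convexity,

$$\langle Y,L_tY\rangle\le\langle Y,B_t\rangle\qquad\text{for all }Y\in\mathcal D.\tag{6}$$

Next, take an eigendecomposition $\gamma_t=\sum_jp_ju_ju_j^*$. Then $\langle\Theta,\widetilde P_t\Theta\rangle=\sum_{i,j}p_j|\langle e_iu_j^*E_t',\Theta\rangle|^2$, and so

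$$\langle\gamma_t,B_t\rangle=\operatorname{tr}G_{t-1}^{-1}\widetilde P_t-(d-1)\operatorname{tr}Q_{t-1}^{-1}P_t.$$

By (4), $\langle\gamma_t,L_t\gamma_t\rangle=\operatorname{tr}G_{t-1}^{-1}(\widetilde P_t-C_t)$. Hence $\delta_t=\langle\gamma_t,B_t\rangle-\langle\gamma_t,L_t\gamma_t\rangle$. Together with (6), this yields

$$\langle Y_t-\gamma_t,L_t(Y_t-\gamma_t)\rangle\le\operatorname{Re}\langle Y_t-\gamma_t,B_t-2L_t\gamma_t\rangle+\delta_t.\tag{7}$$

Finally, drop the non-positive variance term of step $t$ from $F_t$, apply (3) to $F_{t-1}$, and let $D$ range over all of $\mathbb M$. We obtain

$$\begin{aligned}\max F_t-\max F_{t-1}&\le\langle Y_t-\gamma_t,\widehat\Theta_{t-1}(x_t)-\ln\gamma_t\rangle+\max_{D\in\mathbb M}\Bigl[\operatorname{Re}\langle(Y_t-\gamma_t)E_t',D\rangle-\frac1{2\kappa}\langle D,G_{t-1}D\rangle\Bigr]\\&=\langle Y_t-\gamma_t,\widehat\Theta_{t-1}(x_t)-\ln\gamma_t\rangle+\frac\kappa2\langle Y_t-\gamma_t,L_t(Y_t-\gamma_t)\rangle.\end{aligned}$$

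By (7) and (5), this is at most $\frac\kappa2\delta_t$. ■

We sum the $\delta_t$ using the potential

$$\Phi_t=\ln\det(G_t/\alpha)-(d-1)\ln\det(Q_t/\alpha).$$

**Lemma 10** *We have $\sum_{t=1}^T\delta_t\le\Phi_T+\frac{X^2}\alpha\min(\Phi_T,nd^2)$ and $\Phi_T\le\Lambda$.*

**Proof** Fix $t$ and consider three non-increasing lists, each continued by zeros:

- the eigenvalues $\mu_i$ of $G_{t-1}^{-1}C_t$;
- the eigenvalues $\nu_i$ of $Q_{t-1}^{-1}P_t$, each repeated $d-1$ times;
- the eigenvalues $\tilde\nu_i$ of $Q_{t-1}^{-1}P_t$, each repeated $d$ times.

Since $G_{t-1}\preceq\widetilde Q_{t-1}$, the number $\mu_i$ is at least the $i$th eigenvalue of $\widetilde Q_{t-1}^{-1}C_t$. By (4) and interlacing under a perturbation of rank one, that eigenvalue is at least $\tilde\nu_{i+1}$. The list $(\nu_i)$ is a sublist of $(\tilde\nu_{i+1})$, so $\tilde\nu_{i+1}\ge\nu_i$. Also $C_t\preceq X^2I$. Hence

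$$0\le\nu_i\le\mu_i\le X^2/\alpha.$$

Now

$$\delta_t=\sum_i(\mu_i-\nu_i),\qquad\Phi_t-\Phi_{t-1}=\sum_i\bigl(\ln(1+\mu_i)-\ln(1+\nu_i)\bigr).$$

The mean value theorem gives $\delta_t\le(1+X^2/\alpha)(\Phi_t-\Phi_{t-1})$. The inequalities $z/(1+z)\le\ln(1+z)\le z$ give a second estimate:

$$\delta_t-(\Phi_t-\Phi_{t-1})\le\sum_i\Bigl(\mu_i-\frac{\mu_i}{1+\mu_i}\Bigr)=\operatorname{tr}\bigl[(G_{t-1}^{-1}-G_t^{-1})C_t\bigr]\le X^2\operatorname{tr}(G_{t-1}^{-1}-G_t^{-1}).$$

Both estimates telescope. Since $\Phi_0=0$ and $\operatorname{tr}G_0^{-1}=nd^2/\alpha$, the first claim follows.

For the second claim, put $S=I+\frac1{\alpha d}\sum_tx_tx_t'$, so that $\Lambda=(d-1)\ln\det S$. Consider the $n$-dimensional subspace of $\mathbb M$ given by $\Theta_j=w_jI/\sqrt d$ with $w\in\mathbb C^n$. On it the form of $G_T$ is $\alpha\|w\|^2$, and the form of $\widetilde Q_T$ is $\alpha w^*Sw$.

By the Courant-Fischer theorem, the product of the $n$ smallest eigenvalues of $\widetilde Q_T^{-1}G_T$ is at most $1/\det S$. The remaining eigenvalues are at most 1. Therefore $\det(G_T/\alpha)\le\det(Q_T/\alpha)^d/\det S$, that is,

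$$\Phi_T\le\ln\det(Q_T/\alpha)-\ln\det S.$$

The average of $(I\otimes U)(Q_T/\alpha)(I\otimes U)^*$ over Haar-distributed unitary $U$ equals $S\otimes I_d$. Concavity of $\ln\det$ now gives $\ln\det(Q_T/\alpha)\le d\ln\det S$. ■

Since $\max F_0=0$, Lemma 9 gives $R(T)\le\frac\kappa2\sum_t\delta_t$. Lemma 10 and $\alpha=2\kappa a$ complete the proof of Theorem 2.

**Remark 11** *The strategy stores only $G_t$, $Q_t$, and the linear part of $F_t$. A step consists of linear algebra in dimension $nd^2$ and one concave maximisation over $\mathcal D$. The maximisation may be inexact. If $\gamma_t\succ0$ makes the left-hand side of (5) at most $\epsilon_t$ for all $Y$, then the bound grows by $\sum_t\epsilon_t$.*

## 6. Loss Bounds and Mixture Algorithms

The logarithm is operator concave. So for $Y\in\mathcal D$, the positive function $\gamma\mapsto\exp(\operatorname{tr}Y\ln\gamma)$ is log-concave on positive definite matrices. It is also homogeneous of degree one, and hence concave. For a random positive definite density matrix $\rho$, Jensen's inequality gives

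$$\mathbf E\exp(\operatorname{tr}Y\ln\rho)\le\exp(\operatorname{tr}Y\ln\mathbf E\rho).\tag{8}$$

Subtracting from each $\Theta_j$ its multiple of the identity preserves the predictions and does not increase $\|\Theta\|$. In this section we may therefore take all $\Theta_j$ traceless.

**Proof of Theorem 3(a)** We follow the classical argument. Take the Gaussian prior $p_0(\Theta)\propto e^{-a\|\Theta\|^2}$ on traceless tuples. On step $t$, predict the mean of $\xi(\Theta,x_t)$ under the density proportional to $e^{-\mathrm{Loss}_\Theta(t-1)}p_0(\Theta)$. By (8) and induction,

$$\mathrm{Loss}(T)\le-\ln\int e^{-\mathrm{Loss}_\Theta(T)}p_0(\Theta)\,d\Theta.$$

The right-hand side of (1) is at most $\frac12\|D\|^2$. Indeed, $\ell(p_i,p_j)\le\frac12$ for $i\ne j$, and a variance is at most a quarter of the squared range. So at displacement $D$ from its minimiser, $\mathrm{Loss}_\Theta(T)+a\|\Theta\|^2$ exceeds its minimum by at most $\frac14\sum_t\|D(x_t)\|^2+a\|D\|^2$. The resulting Gaussian integral splits into $d^2-1$ factors, each equal to $\det(I+\frac1{4a}\sum_tx_tx_t')^{-1/2}$. ■

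For $d=2$ we write the Bayesian integral as a mixture of Gaussian integrals and change the power of the determinant from $-3/2$ to $-1/2$. It turns out that a strategy can still keep up with this larger quantity.

**Proof of Theorem 3(b)** For $z\in\mathbb R^3$, let $z\cdot\boldsymbol\sigma$ be the corresponding combination of the Pauli matrices. Write $Y_t=(I+y_t\cdot\boldsymbol\sigma)/2$ with $\|y_t\|\le1$. Write $\Theta(x_t)=z_t\cdot\boldsymbol\sigma$, where $z_t=Zx_t$ for a real $3\times n$ matrix $Z$. Then

$$\|\Theta\|^2=2\|Z\|^2,\qquad\operatorname{tr}Y_t\ln\xi(\Theta,x_t)=y_t'z_t-\ln(2\cosh\|z_t\|).$$

Let $\omega=\sum_{j\ge1}2\zeta_j/(\pi^2(j-\frac12)^2)$, where the $\zeta_j$ are independent standard exponential variables. The product formula for $\cosh$ gives $\mathbf Ee^{-\omega s^2/2}=1/\cosh s$. Let $\omega_1,\omega_2,\ldots$ be independent copies of $\omega$, and put

$$A_t=4aI+\sum_{i\le t}\omega_ix_ix_i',\qquad N_t=\sum_{i\le t}y_ix_i',\qquad U_t=\frac{\exp\bigl(\frac12\operatorname{tr}N_tA_t^{-1}N_t'\bigr)}{2^t\det(A_t/4a)^{1/2}}.$$

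Fix $\omega_1,\ldots,\omega_{t-1}$. Let $v=x_t'A_{t-1}^{-1}x_t$, and write $N_{t-1}A_{t-1}^{-1}x_t=rw$ with $r\ge0$ and $\|w\|=1$. The Sherman-Morrison formula gives

$$\frac{U_t}{U_{t-1}}=\frac1{2\sqrt{1+\omega_tv}}\exp\frac{2r\,w'y_t+v\|y_t\|^2-\omega_tr^2}{2(1+\omega_tv)}.$$

Replace $\|y_t\|^2$ by 1, which can only increase the right-hand side, and average over $\omega_t$. The result is a log-convex function $\psi$ of $\tau=w'y_t\in[-1,1]$.

Let $s$ be normal with mean $r$ and variance $v$, independent of $\omega_t$. Integrating first over $s$ and then over $\omega_t$, and the other way round, shows that

$$\psi(\pm1)=\tfrac12\mathbf Ee^{\pm s-\omega_ts^2/2}=\mathbf E\frac{e^{\pm s}}{2\cosh s}.$$

Hence $\psi(1)+\psi(-1)=1$. Let $\rho_t$ be the density matrix with eigenvalues $\psi(\pm1)$ and eigenprojectors $(I\pm w\cdot\boldsymbol\sigma)/2$. It does not depend on $Y_t$. By log-convexity,

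$$\psi(\tau)\le\psi(1)^{(1+\tau)/2}\psi(-1)^{(1-\tau)/2}=\exp(\operatorname{tr}Y_t\ln\rho_t).$$

The strategy predicts $\gamma_t=\mathbf E[U_{t-1}\rho_t]/\mathbf EU_{t-1}$, with expectations over the $\omega_i$. By (8), $\mathbf EU_t\le\mathbf EU_{t-1}\cdot\exp(\operatorname{tr}Y_t\ln\gamma_t)$. Since $U_0=1$,

$$\sum_{t=1}^T\operatorname{tr}Y_t\ln\gamma_t\ge\ln\mathbf EU_T.$$

It remains to compare $\mathbf EU_T$ with a competitor $Z$. Completing the square gives

$$\tfrac12\operatorname{tr}N_TA_T^{-1}N_T'\ge\langle N_T,Z\rangle-\tfrac12\operatorname{tr}ZA_TZ'=\sum_t\bigl(y_t'z_t-\tfrac12\omega_t\|z_t\|^2\bigr)-a\|\Theta\|^2.$$

Let $\widetilde{\mathbf E}$ denote expectation after the law of each $\omega_t$ is reweighted by the density $e^{-\omega_t\|z_t\|^2/2}\cosh\|z_t\|$. Then

$$\ln\mathbf EU_T\ge\sum_t\operatorname{tr}Y_t\ln\xi(\Theta,x_t)-a\|\Theta\|^2+\ln\widetilde{\mathbf E}\det(A_T/4a)^{-1/2}.$$

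Differentiating the Laplace transform of $\omega$ gives $\widetilde{\mathbf E}\omega_t=\tanh\|z_t\|/\|z_t\|\le1$, with the value 1 at $z_t=0$. By Jensen's inequality and concavity of $\ln\det$, the last term is at least $-\frac12\ln\det(I+\frac1{4a}\sum_tx_tx_t')$. ■

**Remark 12** *The spread need not be known in advance. By (8), the Bayesian mixture of the strategies $\mathcal N_{a,b}$, $b=1,2,\ldots$, with prior weights $1/(b(b+1))$ satisfies Theorem 2 for all these $b$ at once, with the extra term $\ln(b(b+1))$.*

## Appendix A. Proof of the Entropy–Variance Lemma

Here we establish Lemma 8. Take eigendecompositions $\gamma=\sum_ip_iu_iu_i^*$ and $\sigma=\sum_jq_jv_jv_j^*$. The numbers $\pi_{ij}=|u_i^*v_j|^2$ form a doubly stochastic matrix, so $\sum_{i,j}\pi_{ij}(q_j-p_i)=0$. With $\varphi(z)=z+e^{-z}-1$, we get

$$\operatorname{tr}\gamma(\ln\gamma-\ln\sigma)=\sum_{i,j}\pi_{ij}p_i\ln\frac{p_i}{q_j}=\sum_{i,j}\pi_{ij}p_i\,\varphi(\ln p_i-\ln q_j).$$

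The bound on the spread gives $-b-\ln d\le\ln q_j\le h$. Let $w_i=\min(\ln p_i,h)$ be the eigenvalues of $W(\gamma)$. Since $\varphi$ increases on $[0,\infty)$, replacing $\ln p_i$ by $w_i$ in the argument of $\varphi$ does not increase any term. Moreover,

$$w_i-\ln q_j\le h+b+\ln d=2\kappa-2.$$

For $z\le0$ we have $\varphi(z)\ge z^2/2$. For $z\ge0$ we have $\varphi(z)\ge z^2/(2+z)$. The latter is equivalent to $(2+z)e^{-z}\ge2-z$, which holds because the left-hand side is convex on $[0,\infty)$ and the right-hand side is its tangent at 0. Thus $\varphi(z)\ge z^2/(2\kappa)$ for all $z\le2\kappa-2$. It follows that

$$2\kappa\operatorname{tr}\gamma(\ln\gamma-\ln\sigma)\ge\sum_{i,j}\pi_{ij}p_i(w_i-\ln q_j)^2=\sum_ip_i\bigl\|(W(\gamma)-\ln\sigma)u_i\bigr\|^2\ge\mathrm V_\gamma\bigl(W(\gamma)-\ln\sigma\bigr).$$

The matrices $\ln\sigma$ and $Z$ differ by a multiple of the identity, so the last expression equals $\mathrm V_\gamma(Z-W(\gamma))$. ■
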